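# Guessing Rate of Wiretapper: What a Random Oracle Adds to Secrecy Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan [1] measured the secrecy of a wiretap code by the number of guesses that a wiretapper must submit to a yes/no verifier, and showed that every guessing rate below the secrecy capacity $C_s$ is achievable. A verifier designed by the sender can do better: obfuscated programs give secrecy even on channels with $C_s=0$ [8]. We ask how much can be gained when the verifier is only a table of passwords or a random oracle. Communication is one-way, queries are classical, and the wiretapper's computation is free.

For every discrete memoryless wiretap channel, and every $n$-block scheme whose legitimate parties make $e^{o(n)}$ adaptive queries to a random oracle, we give an attack with $e^{nC_s+o(n)}$ queries and guesses. Its guesses contain the secret almost as often as the legitimate receiver finds it. The guessing capacity therefore remains $C_s$, with a strong converse. For a table of bounded size and a fixed error tolerance, the remainder is $O(\sqrt n)$, and this order cannot be improved in general. We construct a four-input channel with $C_s=0$ on which tables of bounded size attain any fixed error and success probabilities against $e^{\Omega(\sqrt n)}$ guesses. On the same channel, a polynomial-time random oracle code withstands superpolynomially many queries.

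## I. Introduction

Alice sends a secret to Bob over a noisy channel, and Eve listens through another. One measure of the protection that Alice achieves is the number of guesses Eve needs. Merhav and Arikan [3] studied this measure for the cipher system. Chan [1] brought it to the wiretap channel of Csiszár and Körner [2], with a verifier that tells Eve whether a guess equals the secret. He proved that Bob's error probability and Eve's success probability can both decay exponentially when Eve has $e^{nR}$ guesses and $R<C_s$. Later work found the exact random coding exponent for one guess [4], false acceptance exponents for authentication [5], and a strong converse for the ordinary wiretap channel [6].

The motivating example in [1] is a login system, whose verifier serves Bob as well as Eve. Such a verifier need not hold just one password. Alice may store many, in the hope that Bob can reconstruct one of them, as in the sample-then-lock construction [7]. A correct password may release data that help him find the next. A hash function suffices to implement these devices [16]. Do they raise the guessing rate?

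There is reason to think they might. Ishai, Korb, Lou and Sahai [8] let Alice publish an ideally obfuscated program that recognizes Bob's channel output. They obtain secrecy whenever Bob's channel is not a degraded version of Eve's, which includes many channels with $C_s=0$. For binary inputs, indistinguishability obfuscation can replace ideal obfuscation [9]. The question is whether an ideal hash function, that is, a random oracle, has any of this power. It can certainly stretch a short key and so lengthen the message. Our concern is the number of queries needed to break the system.

We show that, for legitimate parties with subexponentially many queries, the exponent of this number is exactly $C_s$. In particular, such parties can protect a secret against exponentially many guesses with a random oracle if and only if they can do so without one. At lower order the answer changes. On one channel with $C_s=0$, a random oracle gives efficient codes with superpolynomial security. Thus the polynomial attack of Impagliazzo and Rudich [10] on key agreement, sharpened by Barak and Mahmoody [11], has no analogue valid for all wiretap channels with $C_s=0$.

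The attacks in [10], [11] make the views of Alice and Bob nearly independent given that of Eve. Here the channel correlates the views, and Eve may be unable to simulate Bob. One could instead apply the converse of [2] to each password in turn, but this meets two obstacles. The passwords that Eve has already found depend on her own noise, so conditioning on them destroys the required Markov chain. Moreover, a random oracle does not say which candidate was right, so the lists for successive passwords may multiply.

We remove the first obstacle with a Sifting Lemma, which shows that Eve's observation is needed for only a few passwords. It combines the learning of likely queries from simulated runs [10], [12] with a shrinking candidate set, as in the halving algorithm [13]. For the second obstacle, we show that a search whose lists grow too large exposes one of Alice's queries, and we apply the Sifting Lemma again, to Eve's own search.

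Section II fixes notation and Section III defines the problem. Section IV gives the coding scheme for a channel with $C_s=0$. Sections V and VI develop the attacks and do not depend on Section IV. The theorems are stated in Section VII, and Section VIII lists what remains open.

## II. Preliminaries

All sets are finite and logarithms are natural. Bold letters denote sequences, and $I(U\wedge Y)$ is mutual information. The channels to Bob and Eve are $W_b:\mathcal X\to\mathcal Y$ and $W_e:\mathcal X\to\mathcal Z$. We write $\mathrm E_{\mathbf x}$ and $\Pr_{\mathbf x}$ for averages over the outputs $\mathbf Y,\mathbf Z$ when $\mathbf x\in\mathcal X^n$ is sent.

We use two published inequalities. The first is the single-letter bound of [2]. With
$$C_s:=\max_{U\to X\to YZ}\,[I(U\wedge Y)-I(U\wedge Z)]\ge0,$$
every Markov chain $U\to\mathbf X\to\mathbf{YZ}$ satisfies
$$H(U|\mathbf Z)-H(U|\mathbf Y)\le nC_s. \tag{1}$$

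The second is reverse hypercontractivity [15]. On a product probability space, let $T_\theta f$ be the average of $f\ge 0$ after each coordinate is independently resampled with probability $\theta\in(0,1)$. Then
$$\|T_\theta f\|_r\ge\|f\|_s\qquad\text{if } r<s<1\text{ and }1-\theta\le\frac{1-s}{1-r}, \tag{2}$$
where $\|f\|_0:=\exp \mathrm E\log f$.

Following Liu, van Handel and Verdú [14], we dominate $T_\theta$ by an operator that does not depend on the measure:
$$\Lambda_\theta f(\mathbf y):=\sum_{\mathbf y'}f(\mathbf y')\prod_{i=1}^n\big[(1-\theta)\mathbb 1\{y_i=y_i'\}+\theta\big].$$
It satisfies $T_\theta f\le\Lambda_\theta f$ and $\Lambda_\theta1\le e^{n\theta|\mathcal Y|}$, and likewise on $\mathcal Z^n$. Take $(s,r)=(\theta,0)$ in (2) and use $u^\theta\ge u$ on $[0,1]$. This gives
$$0\le u\le1,\quad \mathrm E_{\mathbf x}u(\mathbf Y)\ge p\quad\Longrightarrow\quad \mathrm E_{\mathbf x}\log\Lambda_\theta u(\mathbf Y)\ge-\frac1\theta\log\frac1p. \tag{3}$$

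## III. Problem formulation

### A. Transmission model

A *verifier* is a function $F$ from a set $\mathcal K$ of strings to a set of replies. The secret $L$ is itself a string, so a guess is just another query.

**Definition III.1 (System and attack).** An $n$-block *system* consists of a joint distribution of $(\mathbf X,L,F)$ and a strategy for Bob, who observes $\mathbf Y$ and makes at most $b\ge1$ queries to $F$. An *attack* is a strategy for Eve, who knows the system, observes $\mathbf Z$ and makes at most $\lambda$ queries. Strategies may be adaptive and randomized. The fault probabilities are
$$e_b:=\Pr\{\text{Bob does not query }L\},\qquad s_e:=\Pr\{\text{Eve queries }L\}.$$

**Definition III.2 (Sparse verifier).** The verifier is *$a$-sparse* if there are fixed distributions $(\beta_k)_{k\in\mathcal K}$ and a random set $A\ni L$ with $|A|\le a$ such that, given
$$V:=(\mathbf X,L,A,F|_A),$$
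the replies $F(k)$ for $k\notin A$ are independent with laws $\beta_k$. The channel outputs are independent of $(V,F)$ given $\mathbf X$. The verifier is a *table of size $a$* if, in addition, there is a reply $\bot$ with $F(k)=\bot$ exactly when $k\notin A$.

The model of [1] without a common message is a table with $a=b=1$. A public message can be stored as the reply to a fixed string.

Every one-way random oracle scheme has a sparse verifier. Suppose Alice makes at most $q$ adaptive queries to a uniformly random function, transmits $\mathbf X$, and possibly publishes a message. Let $\mathcal K$ be the disjoint union of the oracle's domain, one string for the public message, and the set of possible secrets. Put $F=\bot$ on the last set, even at $L$. Let $A$ consist of Alice's queries, the string for the public message, and $L$. The verifier is then $(q+2)$-sparse. Bob's estimate of the secret is his last query, and Eve's queries among the possible secrets form her list of guesses.

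### B. Achievable guessing rates

**Definition III.3.** A rate $R\ge0$ is *achievable* in a class of systems if some sequence in the class has $e_b\to0$, and $s_e\to0$ for all attacks with $\lambda\le e^{nR}$. The *guessing capacity* is the supremum of the achievable rates, or zero if there are none.

## IV. Coding scheme

The scheme uses two passwords, the first of which releases data needed to find the second. Either password is equally difficult for Bob and Eve. Bob's advantage is that his two difficulties are more strongly correlated.

### A. A channel with zero secrecy capacity

Let $\mathcal X=\{+,-,\circ,*\}$. The input $X$ produces a symbol $\Omega\in\{+,-,\circ\}$ and a bit $B$ as follows.

- If $X\ne *$, then $\Omega=X$ and $B=0$.
- If $X=*$, then $\Omega$ and $B$ are independent and uniform.

Let $\tilde\Omega$ be $\Omega$ with $\circ$ replaced by an independent fair sign. Each receiver observes a pair of bits $(I_1,I_2)$, independent of everything above, and observes $B$ when $I_1=1$. When $I_2=1$, Bob observes $\tilde\Omega$ and Eve observes $\Omega$. With $\delta=10^{-4}$, the pairs are distributed as follows.

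| $(I_1,I_2)$ | $00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| Bob | $1/2$ | $0$ | $0$ | $1/2$ |
| Eve | $1/2-\delta$ | $\delta$ | $\delta$ | $1/2-\delta$ |

Lemma A.1 in the Appendix shows that $C_s=0$.

Take $X=*$ with probability $1/2$ and each other input with probability $1/6$. Let $U:=\mathbb 1\{X\ne*\}$, and let $C$ be $X$ with the two signs merged. For either receiver, define
$$\xi:=-\log P(U\mid\text{output}),\qquad \zeta:=-\log P(X\mid C,\text{output}).$$
Since $\Omega$ is independent of $(U,B)$, the same formulas hold for both receivers:
$$\xi=\begin{cases}\log2,&I_1=0,\\ 0,&I_1=1,\ B=1,\\ \log\frac32,&I_1=1,\ U=1,\\ \log 3,&I_1=1,\ B=0,\ U=0,\end{cases}\qquad \zeta=\mathbb 1\{X\in\{+,-\},\,I_2=0\}\log2 .$$
The marginal laws of $\xi$ and $\zeta$ are therefore the same for Bob and Eve, and both variances are positive. Denote the means by $\bar\xi$ and $\bar\zeta$. The mixed moment is
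$$\mathrm E[\xi\zeta]=\frac{\log2}{3}\Big[\Pr\{I_1=0,I_2=0\}\log2+\Pr\{I_1=1,I_2=0\}\log\tfrac32\Big],$$
which is strictly larger for Bob.

Consider a *block* of $w$ independent channel uses. Call it *easy* if Bob's sums satisfy $\sum\xi\le w\bar\xi$ and $\sum\zeta\le w\bar\zeta$. Call it *$\xi$-hard* if Eve's sum satisfies $\sum\xi>w\bar\xi+2\gamma\sqrt w$, and define *$\zeta$-hard* similarly.

A centered Gaussian pair with correlation $\varrho$ lies in the negative quadrant with probability $\frac14+\frac{\arcsin\varrho}{2\pi}$, which is strictly increasing in $\varrho$. By the central limit theorem, we can fix $\gamma>0$ and $0<q_0<q_e<q_b<1$ such that, for all large $w$,
$$\Pr\{\text{easy}\}\ge q_b+2e^{-\gamma\sqrt w},\qquad \Pr\{\text{neither $\xi$-hard nor $\zeta$-hard}\}\le q_0. \tag{4}$$

### B. Nested passwords

**Lemma IV.1 (Nested passwords).** For this channel there are $c\in(0,1)$ and $w_0$ with the following property. For all integers $w\ge w_0$ and $m,J\ge1$, there is a table system with $n=Jmw$ and $a=b=2J+2$ such that, for every attack,
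$$e_b\le e^{-Jc^m},\qquad s_e\le e^{-Jc^m}+\lambda J e^{-cm\sqrt w}.$$
Alice and Bob run in time polynomial in $J$, $m$ and $2^w$.

*Proof.* Alice sends independent inputs with the distribution above, grouped into $J$ *frames* of $m$ blocks each. For every block she independently draws two 2-universal hash functions: $g_1$ for its $U$-sequence and $g_2$ for its $X$-sequence. The range of $g_1$ has size between $e^{w\bar\xi+\gamma\sqrt w}$ and twice that. The range of $g_2$ is chosen in the same way with $\bar\zeta$.

The secret is uniform on the smallest binary field with more than $\max\{J,e^{mw}\}$ elements. She splits it into $J$ Shamir shares [17] with threshold $t:=\lceil J(q_b^m+q_e^m)/2\rceil$. The table has the following entries, with each password tagged by its frame and level.

1. A fixed string returns all hash functions and all values of $g_1$.
2. The *first password* of a frame is its $U$-sequence. It returns the frame's $C$-sequence and its $m$ values of $g_2$.
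3. The *second password* of a frame is its $X$-sequence. It returns the frame's share.
4. The secret returns "yes".

*Reliability.* In each block, Bob looks for a unique $U$-sequence with the right hash and posterior probability at least $e^{-w\bar\xi}$. There are at most $e^{w\bar\xi}$ sequences with such a posterior, so a false match has probability at most $e^{-\gamma\sqrt w}$. After opening the first password, he decodes the $X$-sequences in the same way. By (4), he obtains each share independently with probability at least $q_b^m$. By Hoeffding's inequality, he obtains fewer than $t$ shares with probability at most
$$\exp\{-J(q_b^m-q_e^m)^2/2\}\le e^{-Jc^m}, \tag{5}$$
provided $c\le(q_b-q_e)^2/2$.

*Secrecy.* Choose $\eta\in(0,1/4)$ with $e^{h(2\eta)}q_0^{1-2\eta}\le q_e$, where $h$ is binary entropy. Call a frame *weak* if it has fewer than $\eta m$ hard blocks of each kind. By (4) and a union bound over the set of hard blocks, a frame is weak with probability at most $q_e^m$. Hence (5) also bounds the probability that at least $t$ frames are weak.

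Fix a frame and a set $\mathcal I$ of at least $\eta m$ of its blocks. We bound the probability that all these blocks are $\xi$-hard and Eve queries either password of the frame. Condition on $\mathbf Z$, her coins, the hash functions, the secret, the shares and all inputs outside $\mathcal I$.

Up to her first query of either password, her queries are determined by the values of $g_1$ on $\mathcal I$. Each password determines the $U$-sequence. Over all possible hash values, she therefore tries at most $\lambda(2e^{w\bar\xi+\gamma\sqrt w})^{|\mathcal I|}$ candidates for the $U$-sequence on $\mathcal I$. A candidate that makes all these blocks $\xi$-hard has conditional probability at most $e^{-(w\bar\xi+2\gamma\sqrt w)|\mathcal I|}$. For large $w$, the probability in question is thus at most $\lambda(2e^{-\gamma\sqrt w})^{\eta m}$.

The same bound holds for the event that these blocks are all $\zeta$-hard and she queries the second password. To see this, condition also on the $C$-sequence, which determines the first password and the values of $g_1$, and count over the values of $g_2$. Consequently she queries the second password of some frame that is not weak with probability at most
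$$2J\,2^m\lambda\,(2e^{-\gamma\sqrt w})^{\eta m}. \tag{6}$$

Now change to $\bot$ the replies to those second passwords and to $L$. Eve's run is unchanged until she first queries one of them. If fewer than $t$ frames are weak, the changed table and $\mathbf Z$ are jointly independent of $L$, so the changed run queries $L$ with probability at most $\lambda e^{-mw}$. Adding this to (5) and (6) proves the bound on $s_e$ for small $c$ and large $w_0$.

Bob searches each block separately, which gives the running time. ∎

## V. Attack on a table

The channel is now arbitrary. Subsections A and B serve for both attacks.

### A. From Bob's list to Eve's list

The first lemma is a form of (1) that holds for individual inputs. The weights will be needed in Section VI.

**Lemma V.1 (Transfer).** Let $\mathcal T$ be a set with weights $\nu(t)>0$, and let $\mathcal G\subset\mathcal T\times\mathcal X^n$. Suppose functions $v_t\ge0$ on $\mathcal Y^n$ satisfy
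$$\sum_t\nu(t)v_t(\mathbf y)\le e^{h_1}\quad\text{for all }\mathbf y,\qquad \mathrm E_{\mathbf x}\log v_t(\mathbf Y)\ge-h_2\quad\text{for all }(t,\mathbf x)\in\mathcal G.$$
Then, for $\theta,p\in(0,1)$, there are lists $\Psi(\mathbf z)\subset\mathcal T$ such that $\Pr_{\mathbf x}\{t\notin\Psi(\mathbf Z)\}\le p$ for all $(t,\mathbf x)\in\mathcal G$, and
$$\nu(\Psi(\mathbf z))\le2\exp\Big\{nC_s+h_1+h_2+n\theta|\mathcal Z|+\frac1\theta\log\frac1p\Big\}\quad\text{for all }\mathbf z.$$

*Proof.* We may assume that $\mathcal G$ is nonempty. Put $h:=nC_s+h_1+h_2$, and let $(T,\mathbf X)$ have any distribution on $\mathcal G$. Since $e^{-h_1}\nu(t)v_t(\mathbf y)$ is a subprobability distribution in $t$,
$$H(T|\mathbf Y)+\mathrm E\log\nu(T)\le h_1+h_2 .$$
By (1), $H(T|\mathbf Z)+\mathrm E\log\nu(T)\le h$.

Consider stochastic matrices $q(t|\mathbf z)$ with all entries at least $1/(2|\mathcal T|)$. The payoff $\mathrm E\log[\nu(T)/q(T|\mathbf Z)]$ is continuous, convex in $q$, and linear in the distribution of $(T,\mathbf X)$. It is at most $h+\log2$ when $q$ is the average of the posterior and the uniform distribution. By the minimax theorem, one $q$ achieves this bound for all distributions. With $g_t:=q(t|\cdot)/\nu(t)$, this means
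$$\mathrm E_{\mathbf x}\log g_t(\mathbf Z)\ge-h-\log2\qquad\text{for all }(t,\mathbf x)\in\mathcal G.$$

By (2) with $(s,r)=(0,-\theta)$, we have $\mathrm E_{\mathbf x}(\Lambda_\theta g_t(\mathbf Z))^{-\theta}\le(2e^h)^\theta$ on $\mathcal G$. Define
$$\Psi(\mathbf z):=\{t:\Lambda_\theta g_t(\mathbf z)\ge p^{1/\theta}e^{-h}/2\}.$$
Markov's inequality gives the probability bound. The weight bound follows from $\sum_t\nu(t)\Lambda_\theta g_t=\Lambda_\theta1\le e^{n\theta|\mathcal Z|}$. ∎

### B. Sifting

Let the verifier be $a$-sparse, and fix an order on $\mathcal K$. A *record* $\sigma$ is a partial function from strings to replies, with domain $D(\sigma)$. A *filling* of $\sigma$ is a random function that extends $\sigma$ by independent replies with laws $\beta_k$.

A *probe* assigns to each record $\sigma$ and input $\mathbf x$ a random set $\Pi(\sigma,\mathbf x)\subset\mathcal K\setminus D(\sigma)$. Its distribution is known, so sampling it takes no queries. For example, *Bob's probe* $\Pi_b$ draws $\mathbf y\sim W_b^n(\cdot|\mathbf x)$, runs Bob on $\mathbf y$ against a filling of $\sigma$, and returns his queries outside $D(\sigma)$.

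Fix a probe, a threshold $p$ and a positive integer $N$. Call $k$ *likely for* $(\sigma,\mathbf x)$ if $\Pr\{k\in\Pi(\sigma,\mathbf x)\}\ge p$. For a candidate set $\mathcal S\subset\mathcal X^n$, put
$$\mathcal S[\sigma,k]:=\{\mathbf x\in\mathcal S: k\text{ is likely for }(\sigma,\mathbf x)\}.$$

To *sift* $(\sigma,\mathcal S)$, choose a number of rounds uniformly from $\{0,\dots,N-1\}$. In each round, draw $\mathbf x$ uniformly from $\mathcal S$, sample the probe at the current record and $\mathbf x$, query its strings in order, and add the replies to the record. Denote the resulting *sifted record* by $\sigma^+$.

Sifting defines a *search tree*. The root has a given record and the candidate set $\mathcal X^n$, and it is *expanded* by sifting. An expanded node with sifted record $\sigma^+$ and candidate set $\mathcal S$ has one child for every $k\notin D(\sigma^+)$ with $\mathcal S[\sigma^+,k]\neq\emptyset$. This child has *key* $k$ and candidate set $\mathcal S[\sigma^+,k]$. It is expanded by querying $k$, adding the reply to $\sigma^+$, and sifting. Different depths use independent coins. A node is *genuine* if all keys on its path lie in $A$.

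**Lemma V.2 (Sifting).** For every probe and root record, and every fixed $F$ and $A$,
$$\Pr\{\text{there is a genuine node at depth }m\}\le|\mathcal X|^n\Big(\frac a{Np}\Big)^m.$$

*Proof.* Consider one sifting of $(\sigma,\mathcal S)$, continued for all $N$ rounds, and let $\sigma_i$ be the record after $i$ rounds. Given $\sigma_i$, the expected number of new elements of $A$ acquired in the next round is at least
$$\frac p{|\mathcal S|}\sum_{k\in A\setminus D(\sigma_i)}|\mathcal S[\sigma_i,k]|.$$
At most $a$ elements are acquired altogether. Averaging over $i=0,\dots,N-1$ gives
$$\mathrm E\sum_{k\in A\setminus D(\sigma^+)}|\mathcal S[\sigma^+,k]|\le\frac a{Np}|\mathcal S|.$$
By induction, the candidate sets of the genuine nodes at depth $m$ have expected total size at most $|\mathcal X|^n(a/Np)^m$. Each is nonempty, so Markov's inequality applies. ∎

In words, a string of $A$ that survives sifting can be likely for only a small fraction of the candidate inputs.

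For the analysis, call a procedure *blind* if it uses only $V$, independent coins and the replies to its own queries. It does not see the channel outputs. Suppose $\sigma$ records all its queries, and condition on its *history*, meaning $V$, the coins and the replies. Definition III.2 gives two facts.

- **(B1)** Redrawing $F$ on $A\setminus D(\sigma)$ according to the laws $\beta_k$ produces a filling of $\sigma$.
- **(B2)** The outputs $\mathbf Y$ and $\mathbf Z$ retain their channel laws given $\mathbf X$ and are independent of $F$.

In the tree of Bob's probe, define the *reference path* as follows. Start at the root. If the current sifted record $\sigma^+$ contains $L$, stop. Otherwise, move to the child whose key is the first element of $A\setminus D(\sigma^+)$ that is likely for $(\sigma^+,\mathbf X)$. If there is no such element, the path *stalls*.

The true input stays in the candidate set along this path, so the required children exist. The path consists of genuine nodes and has at most $a$ keys. If the root record comes from a blind procedure, then following the path is also blind.

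**Lemma V.3 (Stalling).** If the root record comes from a blind procedure, then, given its history,
$$\Pr\{\text{the reference path stalls and Bob queries }L\}\le ap.$$

*Proof.* Condition on the history of a path that stalls at $\sigma^+$, and form the filling in (B1). Bob's runs against $F$ and against this filling agree up to and including his first query in $A\setminus D(\sigma^+)$. That set contains $L$. So if the real run queries $L$, the run against the filling meets $A\setminus D(\sigma^+)$. By (B2), the new queries of the latter run are distributed as $\Pi_b(\sigma^+,\mathbf X)$. None of the at most $a$ strings in $A\setminus D(\sigma^+)$ is likely, and the union bound finishes the proof. ∎

### C. Following the reference path

For $k\notin D(\sigma)$, let $u_k^\sigma(\mathbf y)$ be the probability that Bob queries $k$ when run on $\mathbf y$ against a filling of $\sigma$. Since $\sum_ku_k^\sigma\le b$,
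$$\sum_k\Lambda_\theta u^\sigma_k(\mathbf y)\le be^{n\theta|\mathcal Y|}. \tag{7}$$

**Lemma V.4 (Table attack).** Consider a table of size $a$. For $\varepsilon,\theta\in(0,1)$ and an integer $m\ge1$, put
$$p:=\frac\varepsilon{3a},\qquad N:=\Big\lceil\frac ap\Big(\frac{3|\mathcal X|^n}\varepsilon\Big)^{1/m}\Big\rceil,$$
$$\lambda_0:=2b\exp\Big\{nC_s+n\theta(|\mathcal Y|+|\mathcal Z|)+\frac2\theta\log\frac1p\Big\}.$$
There is an attack with $\lambda\le(2a)^m(1+Nb+\lambda_0)$ and $s_e\ge1-e_b-\varepsilon$.

*Proof.* For each record $\sigma$, apply Lemma V.1 with unit weights, $v_k=\Lambda_\theta u_k^\sigma$, and $\mathcal G$ the set of pairs $(k,\mathbf x)$ such that $k$ is likely for $(\sigma,\mathbf x)$ under $\Pi_b$. By (3) and (7), the resulting lists $\Psi_\sigma(\mathbf z)$ have size at most $\lambda_0$.

Eve uses the tree of Bob's probe with an empty root record, and expands the root. At every expanded node of depth less than $m-1$, she queries all of $\Psi_{\sigma^+}(\mathbf Z)$. She then expands the children whose keys are in this list and have a reply other than $\bot$. The list queries only select children and are not added to the records. She expands at most $\sum_{j<m}a^j\le(2a)^m$ nodes, which gives the bound on $\lambda$.

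If Bob queries $L$ and Eve does not, then at least one of the following occurs.

1. The reference path stalls and Bob queries $L$.
2. There is a genuine node at depth $m$.
3. Some key on the reference path is missing from its parent's list.

The first two events have probability at most $\varepsilon/3$ each, by Lemmas V.3 and V.2. The reference path is blind, so (B2) and Lemma V.1 bound the probability of the third by $ap=\varepsilon/3$. ∎

## VI. Attack on a random oracle

For a general sparse verifier, Eve cannot recognize the elements of $A$. She must instead test whole paths against her observation.

Fix $p,\theta\in(0,1)$ and an integer $m\ge1$, and put
$$N:=\Big\lceil\frac ap\Big(\frac{|\mathcal X|^n}p\Big)^{1/m}\Big\rceil,\qquad d:=m(1+Nb),$$
$$\lambda_1:=2b^m\exp\Big\{nC_s+n\theta(m|\mathcal Y|+|\mathcal Z|)+\frac{m+1}\theta\log\frac1p\Big\},\qquad M:=\Big\lceil\frac{m\lambda_1}p\Big\rceil .$$
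In the tree of Bob's probe, expanding $m$ nodes takes at most $d$ queries.

### A. Pruning

Fix a root record $\sigma$ and all the coins $\omega$ of the tree. For a function $G$ extending $\sigma$, the *$G$-tree* is the tree of Bob's probe with queries answered by $G$.

The *trail* of a node at depth $j\ge1$ is $t=(k_1,\dots,k_j;\rho)$, where the $k_i$ are the keys on its path and $\rho$ is its parent's sifted record. The trail determines the sifted records $\rho_0\subset\dots\subset\rho_{j-1}=\rho$ of all the node's ancestors. A trail that occurs in some tree occurs in the $G$-tree exactly when $G$ extends $\rho$. Let $\nu(t)$ be the probability that a filling of $\sigma$ extends $\rho$, and define
$$v_t:=\prod_{i=1}^j\Lambda_\theta u_{k_i}^{\rho_{i-1}}.$$

In any $G$-tree, applying (7) from depth $j$ up to the root shows that the functions $v_t$ of the trails at depth $j$ sum to at most $(be^{n\theta|\mathcal Y|})^j$. Averaging over fillings $G$ gives
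$$\sum_{t\text{ of depth }j}\nu(t)v_t(\mathbf y)\le(be^{n\theta|\mathcal Y|})^j .$$
Say that $t$ *fits* $\mathbf x$ if every $k_i$ is likely for $(\rho_{i-1},\mathbf x)$ under $\Pi_b$. In that case (3) gives $\mathrm E_{\mathbf x}\log v_t(\mathbf Y)\ge-\frac j\theta\log\frac1p$.

For each $1\le j<m$, apply Lemma V.1 to the trails of depth $j$ with positive weight, with $\mathcal G$ the set of fitting pairs. This gives lists $\Psi_j(\mathbf z)$ of weight at most $\lambda_1$. The maps $\Psi_j$ depend on $(\sigma,\omega)$ but not on $G$. Note that $nC_s$ is paid once for the whole trail.

Given $\mathbf z$, a trail of depth $j$ is *admitted* if it lies in $\Psi_j(\mathbf z)$ or has weight zero. The root is *live*. Any other node of depth less than $m$ is live if its parent is live and its trail is admitted. The construction has two properties.

- **(P1)** If $t$ fits $\mathbf x$, then $\Pr_{\mathbf x}\{t\text{ is not admitted}\}\le p$.
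- **(P2)** For every $\mathbf z$ and $\omega$, if $G$ is a filling of $\sigma$, then the $G$-tree has more than $M$ live nodes with probability at most $p$.

Property (P2) is Markov's inequality, since the expected number of live nodes is at most $1+(m-1)\lambda_1\le m\lambda_1$.

### B. Overflow

The real verifier need not be a filling, so (P2) may fail for it. Eve can exploit such a failure.

Her *inner search at $\sigma$* draws fresh coins $\omega$ and expands the live nodes of the $F$-tree, one depth at a time, using $\mathbf z=\mathbf Z$. She knows the live nodes at a depth before she expands them. If there are more than $2M$, the search *overflows* and stops. It then *nominates* every string outside $D(\sigma)$ that appears in the trail records of at least a fraction $1/(2a)$ of these nodes.

The inner search makes at most $2Md$ queries. Each trail record has at most $d$ strings outside $D(\sigma)$, so there are at most $2ad$ nominees.

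We also define *Eve's probe* $\Pi_e(\sigma,\mathbf x)$. It independently draws $\mathbf z\sim W_e^n(\cdot|\mathbf x)$, coins $\omega$, and a filling $G$ of $\sigma$. If the $G$-tree has at most $M$ live nodes, the probe returns the strings queried in expanding all of them. Otherwise it returns the empty set. Its size is at most $Md$.

**Lemma VI.1 (Overflow).** Let $\sigma$ come from a blind procedure, and condition on its history. With probability at least $1-(3a+2)p$, one of the following holds:

(a) Bob does not query $L$.

(b) $L\in D(\sigma)$, or the inner search at $\sigma$ queries $L$.

(c) The inner search nominates some $k\in A\setminus D(\sigma)$ that is likely for $(\sigma,\mathbf X)$ under $\Pi_e$.

*Proof.* Put $A':=A\setminus D(\sigma)$, and obtain $G$ by redrawing $F$ on $A'$. By (B1) and (B2), the triple $(\mathbf Z,\omega,G)$ has the distribution used by $\Pi_e(\sigma,\mathbf X)$. Let $\Pi$ be the set that the probe returns on this triple. Exclude the following events.

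1. The reference path of the $F$-tree stalls and Bob queries $L$. By Lemma V.3, this has probability at most $ap$.
2. The $F$-tree has a genuine node at depth $m$. By Lemma V.2, this has probability at most $p$.
3. Some node of depth less than $m$ on the reference path is not live. The path is blind and its trails fit $\mathbf X$, so by (P1) this has probability at most $ap$.
4. The $G$-tree has more than $M$ live nodes. By (P2), this has probability at most $p$.
5. $\Pi$ contains an element of $A'$ that is not likely for $(\sigma,\mathbf X)$ under $\Pi_e$. By the union bound, this has probability at most $ap$.

Suppose (a) fails. If the search does not overflow, then it expands the entire reference path, whose last record contains $L$. Thus (b) holds.

Suppose instead that it overflows. A live node of the $F$-tree whose trail record avoids $A'$ is also a live node of the $G$-tree, since $G$ extends that record. There are at most $M$ such nodes. Hence more than half of the live nodes at the overflowing depth have trail records that meet $A'$.

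For each of these nodes, take the earliest string of $A'$ queried along its path. Some $k\in A'$ is the earliest for at least a fraction $1/(2a)$ of all live nodes at that depth. This $k$ is nominated.

Consider one such path. The string $k$ is queried during the expansion of a live node that is either the root or has a trail record avoiding $A'$. That node is also live in the $G$-tree. Its two expansions agree up to and including the query $k$, because no earlier query lies in $A'$. Since event 4 is excluded, $k\in\Pi$. Since event 5 is excluded, (c) holds. ∎

### C. Sifting a second time

**Lemma VI.2 (Sparse attack).** For $\varepsilon\in(0,1)$ and an integer $r\ge1$, take
$$p:=\frac\varepsilon{10a(2a)^r},\qquad N':=\Big\lceil\frac ap\Big(\frac{2|\mathcal X|^n}\varepsilon\Big)^{1/r}\Big\rceil.$$
Every system with an $a$-sparse verifier admits an attack with
$$\lambda\le(3ad)^r\big(1+(N'+2)Md\big),\qquad s_e\ge1-e_b-\varepsilon.$$

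*Proof.* The *outer tree* is the search tree of $\Pi_e$, with parameters $N'$ and $p$ and an empty root record. Eve expands its root. At every expanded node she runs the inner search at the sifted record. If the node has depth less than $r-1$, she then expands the children whose keys were nominated. Replies obtained in an inner search are not added to the outer records.

She expands at most $(1+2ad)^r\le(3ad)^r$ outer nodes. Each costs at most $1+N'Md+2Md$ queries, which gives the bound on $\lambda$.

A genuine outer node is specified by the ranks of its keys within $A$. For a fixed sequence of ranks, following the corresponding path is a blind procedure. Fewer than $(2a)^r$ such sequences have length less than $r$. By the union bound, the conclusion of Lemma VI.1 holds at all genuine nodes of depth less than $r$, whether or not Eve visits them, except with probability
$$(2a)^r(3a+2)p\le\varepsilon/2 .$$
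By Lemma V.2, there is no genuine outer node at depth $r$, except with probability $\varepsilon/2$.

Outside these exceptions, suppose that Bob queries $L$ and Eve does not. Then alternative (c) holds at every genuine node that she expands. If the candidate set of such a node contains $\mathbf X$, the nominee in (c) is the key of a genuine child whose candidate set also contains $\mathbf X$. Starting at the root, we obtain a genuine node at depth $r$, a contradiction. ∎

## VII. Results

In the first two theorems, $c$ depends only on $|\mathcal X|$, $|\mathcal Y|$ and $|\mathcal Z|$. There is no restriction on the length of the secret, the strings or the replies.

**Theorem VII.1 (Random oracles and other sparse verifiers).** Consider any $n$-block system with an $a$-sparse verifier over a discrete memoryless wiretap channel. Let $\varepsilon\in(0,1)$ and $\ell:=\log(10ab/\varepsilon)$. There is an attack with $s_e\ge1-e_b-\varepsilon$ and
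$$\log\lambda\le nC_s+c\,(n^{6/7}\ell^{1/7}+\ell).$$

*Proof.* In Lemma VI.2, take $m=r^2$ and $\theta=1/(2r^3)$. Then $\log(1/p)\le(r+1)\ell$, and
$$\log d=O(n/r^2+r\ell),\qquad\log N'=O(n/r+r\ell),\qquad\log M\le nC_s+O(n/r+r^6\ell).$$
Therefore $\log\lambda\le nC_s+O(n/r+r^6\ell)$. Choose $r=\lceil(n/\ell)^{1/7}\rceil$. ∎

**Theorem VII.2 (Tables).** If the verifier is a table of size $a$, and $\ell:=\log(3a/\varepsilon)$, then there is an attack with $s_e\ge1-e_b-\varepsilon$ and
$$\log\lambda\le nC_s+\log b+c\,(\sqrt{n\ell}+\ell).$$

*Proof.* In Lemma V.4, take $m=\lceil\sqrt{n/\ell}\,\rceil$ and $\theta=\min\{1/2,\sqrt{\ell/n}\}$. Each of $m\log 2a$, $\log N$, $n\theta$ and $\ell/\theta$ is then $O(\sqrt{n\ell}+\ell)$. ∎

**Corollary VII.3 (Guessing capacity).** For every discrete memoryless wiretap channel:

1. Sparse verifiers with $\log(ab)=o(n)$ have guessing capacity $C_s$. So do one-way random oracle schemes in which Alice and Bob make $e^{o(n)}$ queries, with or without a public message.
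2. Tables with $\log a=o(n)$ and $b\le e^{nR_b}$ have guessing capacity $C_s+R_b$.

In both cases, at any rate above the capacity, Eve achieves $s_e\ge1-e_b-e^{-\Omega(n)}$.

*Proof.* For the converses, take $\varepsilon=e^{-\gamma n}$ with $\gamma>0$ small enough.

The codes of [1, Sec. VII], without a common message, achieve every rate below $C_s$ with $a=b=1$ and no random oracle. For the second statement, append to the secret an independent uniform index in $\{1,\dots,b\}$, where $b=\lfloor e^{nR_b}\rfloor$, and let Bob try every index. Eve's best list of size $\lambda$ is no more successful than her best list of size $\lceil\lambda/b\rceil$ for the original secret. When $C_s=0$, the index alone achieves every rate below $R_b$. ∎

Some limit on $a$ is necessary, as Example A.2 shows. The last theorem concerns the remainder terms.

**Theorem VII.4 (Secrecy at zero secrecy capacity).** The channel of Section IV-A has $C_s=0$ and the following properties.

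1. For every $\varepsilon\in(0,1)$ there are constants $a_\varepsilon$ and $c_\varepsilon>0$ such that, for all large $n$, some table system with $a=b=a_\varepsilon$ has $e_b\le\varepsilon$, and $s_e\le\varepsilon$ for all attacks with $\lambda\le e^{c_\varepsilon\sqrt n}$.
2. There is $c'>0$ such that, for all large $n$, some random oracle scheme with no public message has polynomial-time encoding and decoding, $e_b\le e^{-n^{c'}}$, and $s_e\le e^{-c'(\log n)^{3/2}}$ for all attacks with $\lambda\le e^{c'(\log n)^{3/2}}$.

*Proof.* Lemma A.1 gives $C_s=0$. Let $c$ now be the constant of Lemma IV.1. For the first statement, take $m=1$, a constant $J$ with $e^{-Jc}\le\varepsilon/2$, and $w=\lfloor n/J\rfloor$. Leave the remaining channel uses idle.

For the second, let $\kappa$ be a large integer, and take $m=w=\lceil\log\kappa\rceil$ and $J=\lceil\kappa c^{-m}\rceil$. The length and running time of the table system are polynomial in $\kappa$. Its fault probabilities satisfy $e_b\le e^{-\kappa}$ and $s_e\le e^{-\kappa}+\lambda e^{-\Omega((\log\kappa)^{3/2})}$.

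Implement the table with a random oracle $\mathcal H$ as in [16]. For each of the $2J$ tagged passwords $k$, Alice forms the ciphertext $\mathcal H(k)\oplus(0^\kappa,F(k))$. She sends these ciphertexts and the reply to the fixed string through the channel, repeating each bit $\kappa$ times as a sign. Bob misses a given bit with probability $2^{-\kappa}$. A wrong password passes the test for the prefix $0^\kappa$ with probability $2^{-\kappa}$. Hence $e_b\le e^{-\Omega(\kappa)}$.

Any attack on this scheme can be simulated with the table and one extra query. The simulator reads the fixed string, chooses the ciphertexts uniformly, and generates Eve's noisy view of their transmission. It forwards each oracle query to the table. If the query is a password, it answers with the corresponding ciphertext XOR $(0^\kappa,F(k))$. Otherwise it answers uniformly, consistently with earlier answers. The simulation is exact, so the bound on $s_e$ carries over.

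The total length is polynomial in $\kappa$. Take $\kappa$ to be a sufficiently small fixed power of $n$. ∎

The first statement shows that, for small fixed $\varepsilon$ and bounded $a$ and $b$, the order $\sqrt n$ in Theorem VII.2 cannot be reduced in a bound valid for all channels. The second shows that $C_s=0$ does not imply a polynomial-query attack.

## VIII. Conclusion

We have let Alice design the verifier in the guessing problem of [1]. If she and Bob make subexponentially many queries, a random oracle leaves the guessing capacity of every discrete memoryless wiretap channel at $C_s$. This separates hashing from ideal obfuscation on the exponential scale. At lower order the oracle can help, even when $C_s=0$, because nested passwords exploit a correlation that secrecy capacity does not measure.

Several questions remain open. Our attacks produce a list containing the secret, so they are informative only when there are more possible secrets than guesses. They do not give a distinguishing attack on a one-bit secret. We have not determined the best success exponent below $C_s$, or closed the gap between $\sqrt n$ and $n^{6/7}$ for general sparse verifiers. Finally, the scheme of Section IV relies on exact equalities between Bob's and Eve's conditional entropies. We do not know whether a polynomial-query attack exists whenever Eve's channel is less noisy by a fixed margin.

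## Appendix: Clarifications

**Lemma A.1 (Zero secrecy capacity).** The channel of Section IV-A has $C_s=0$.

*Proof.* Let $\phi(P):=H(Y)-H(Z)$ as a function of the input distribution. Since
$$I(U\wedge Y)-I(U\wedge Z)=\phi(P_X)-\mathrm E\,\phi(P_{X|U})$$
for every auxiliary $U$, it suffices to show that $\phi$ is convex. Up to a constant,
$$\phi=\tfrac12\big[H(\tilde\Omega|B)-H(\Omega|B)\big]+\delta\big[H(\Omega|B)-H(\Omega)\big].$$

Move $P$ along a line in the interior of the simplex, and denote derivatives by dots. Sums below run over $i\in\{+,-,\circ\}$. Put
$$\pi_*:=P(*)/6=\Pr\{B=1,\Omega=i\},\qquad \pi_i:=P(i)+\pi_*=\Pr\{B=0,\Omega=i\},$$
$$\pi:=\sum_i\pi_i,\qquad\alpha:=\min_i\pi_i\ge\pi_*,\qquad f_i:=\frac{\dot\pi_i}{\pi_i}-\frac{\dot\pi}{\pi},\qquad \bar f:=\max_i|f_i|.$$
Then $\sum\pi_if_i=0$. The contributions of $B=1$ to the conditional entropies are linear in $P$. Differentiating twice gives
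$$-\ddot H(\Omega|B)=\sum\pi_if_i^2,\qquad-\ddot H(\tilde\Omega|B)=\sum\pi_if_i^2-\mathcal E,\qquad-\ddot H(\Omega)=\Gamma,$$
where
$$\mathcal E:=\sum_{s\in\{+,-\}}\frac{(f_s-f_\circ)^2}{1/\pi_s+2/\pi_\circ},\qquad\Gamma:=\sum_i\frac{(\dot\pi_i+\dot\pi_*)^2}{\pi_i+\pi_*}.$$
Thus $\ddot\phi=\mathcal E/2-\delta\big(\sum\pi_if_i^2-\Gamma\big)$. Since $f$ has weighted mean zero, $\bar f\le|f_+-f_\circ|+|f_--f_\circ|$, and so $\mathcal E\ge\alpha\bar f^2/6$.

We claim that
$$\sum\pi_if_i^2-\Gamma\le183\,\alpha\bar f^2. \tag{8}$$
This is immediate if $\pi\le6\alpha$. Otherwise choose $j$ with $\pi_j=\alpha$, and set
$$e_i:=\mathbb 1\{i=j\}-\frac\alpha\pi,\qquad\mu:=\frac{\sum f_i}{\sum e_i},\qquad g:=f-\mu e.$$
Here $\sum e_i\ge1/2$, so $|\mu|\le6\bar f$ and $|g_i|\le7\bar f$. Also $\sum g_i=\sum\pi_ig_i=0$ and $\sum\pi_ie_i^2\le\alpha$. Completing the square in each term of $\Gamma$ gives
$$\Gamma\ge\sum\big[2g_i(\dot\pi_i+\dot\pi_*)-g_i^2(\pi_i+\pi_*)\big]=2\sum\pi_if_ig_i-\sum(\pi_i+\pi_*)g_i^2 .$$
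Hence the left side of (8) is at most
$$\sum\pi_i(f_i-g_i)^2+\pi_*\sum g_i^2\le(36+147)\,\alpha\bar f^2,$$
which proves the claim.

It follows that $\ddot\phi\ge(1/12-183\delta)\alpha\bar f^2\ge0$. Convexity extends to the boundary by continuity. ∎

**Example A.2 (Exponentially large tables).** This is the idea of [8], with the guesses counted. Let $\mathbf X$ be i.i.d. with a distribution $P$ of full support, and let $L$ be independent and uniform on a set of superexponential size. Store every $\mathbf y$ that is jointly typical with $\mathbf X$ under $W_b$, with reply $L$. Bob then needs two queries.

Until Eve receives a reply other than $\bot$, her queries depend only on $\mathbf Z$ and her coins. For each such query $\mathbf y$, the triple $(\mathbf X,\mathbf y,\mathbf Z)$ has a given joint type $Q$ with probability at most $e^{-nI_Q(X\wedge Y|Z)}$. Discard the event that $(\mathbf X,\mathbf Z)$ is atypical, and take a union bound over queries and types. This shows that every rate below
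$$\min\{I_Q(X\wedge Y|Z):Q_X=P,\ Q_{Y|X}=W_b,\ Q_{Z|X}=W_e\}$$
is achievable. The minimum is positive unless $W_b$ is a degraded version of $W_e$, so it can be positive when $C_s=0$.

## References

[1] C. Chan, "Success exponent of wiretapper: A tradeoff between secrecy and reliability," arXiv:0805.3605, 2008.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, pp. 339–348, 1978.

[3] N. Merhav and E. Arikan, "The Shannon cipher system with a guessing wiretapper," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[4] N. Merhav, "Exact correct-decoding exponent of the wiretap channel decoder," arXiv:1403.6143, 2014.

[5] K. Kittichokechai and G. Caire, "Secret key-based authentication with a privacy constraint," arXiv:1504.01614, 2015.

[6] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

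[7] R. Canetti, B. Fuller, O. Paneth, L. Reyzin and A. Smith, "Reusable fuzzy extractors for low-entropy distributions," *EUROCRYPT*, 2016.

[8] Y. Ishai, A. Korb, P. Lou and A. Sahai, "Beyond the Csiszár–Körner bound: Best-possible wiretap coding via obfuscation," *CRYPTO*, 2022; Cryptology ePrint 2022/343.

[9] Y. Ishai, A. Jain, P. Lou, A. Sahai and M. Zhandry, "Computational wiretap coding from indistinguishability obfuscation," *CRYPTO*, 2023; Cryptology ePrint 2023/1270.

[10] R. Impagliazzo and S. Rudich, "Limits on the provable consequences of one-way permutations," *STOC*, 1989.

[11] B. Barak and M. Mahmoody-Ghidary, "Merkle puzzles are optimal: An $O(n^2)$-query attack on any key exchange from a random oracle," *CRYPTO*, 2009.

[12] R. Canetti, Y. T. Kalai and O. Paneth, "On obfuscation with random oracles," *TCC*, 2015.

[13] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

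[14] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," *Mathematical Statistics and Learning*, vol. 2, 2019.

[15] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geometric and Functional Analysis*, vol. 23, 2013.

[16] B. Lynn, M. Prabhakaran and A. Sahai, "Positive results and techniques for obfuscation," *EUROCRYPT*, 2004.

[17] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, 1979.
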